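# A Short Proof of the Epelman–Freund Theorem on Reliable Solutions of a Conic Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the conic linear system

$$(\mathrm{FP}_d)\qquad Ax=b,\quad x\in C_X,$$

where $A:X\to Y$ is linear, $X$ is a finite-dimensional normed space, $Y$ is Euclidean, and $C_X$ is a regular cone. Suppose the data $d=(A,b)$ have a finite condition number $\mathcal C(d)$ in the sense of Renegar. The theorem of Epelman and Freund states that their algorithm CLS finds a reliable solution in $O(\mathcal C(d)^2\ln(2\mathcal C(d)))$ iterations, or a reliable certificate of infeasibility in $O(\mathcal C(d)^2)$ iterations, with constants depending on the cone. We give a short, self-contained proof for the same algorithm, with every constant retained or improved.

The algorithm ends with a projection, and we assume a weaker form of the estimate that the original proof uses for it. The assumption holds for every norm if the projection is taken in that norm. For the Euclidean projection it holds when $X$ is Euclidean, and for the orthant and the semidefinite cone with their $p$-norms. An example shows that the theorem is false if the assumption is omitted.

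## 1. Introduction

This paper concerns the feasibility problem

$$(\mathrm{FP}_d)\qquad Ax=b,\quad x\in C_X,$$

and its alternative system

$$(\mathrm{SA}_d)\qquad A^ts\in C_X^*,\quad b^ts<0.$$

Here $A$ maps an $n$-dimensional normed space $X$ linearly into an $m$-dimensional Euclidean space $Y$, and $C_X^*$ is the dual of the closed convex cone $C_X$. We write $d=(A,b)$, and denote the two solution sets by $X_d$ and $A_d$. Any point of $A_d$ proves that $X_d$ is empty.

Epelman and Freund [5] built their algorithm CLS for these systems on the algorithm of von Neumann [3]. Their main result, [5, Theorem 25], bounds its number of iterations in terms of Renegar's condition number [12]. It also states that the output is *reliable*: its norm and its distance from the boundary are controlled by the condition number.

The proof in [5] passes through compact-form systems, two kinds of homogeneous systems, and a parametric family of systems. It compares several auxiliary radii, and relates them to the condition number through theorems of Renegar [12] and of Freund and Vera [7]. Our proof needs none of these radii or theorems, and never computes the step size. It rests on three observations:

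- One rank-one perturbation gives both facts about the condition number that are needed.
- In the infeasible case, the residuals satisfy an inequality that telescopes.
- In the feasible case, the oracle's answer makes an obtuse angle with the residual, and the shift applied by the algorithm leaves that angle obtuse by a definite amount.

One point in the original statement needs repair. Algorithm CLS rounds its iterate by a Euclidean projection, but measures the correction in the given norm. The estimate used for this in the proof of [5, Proposition 19] does not hold for all norms, and neither does the theorem (Example 9). We therefore make a weaker estimate explicit as Assumption 2. Our theorem covers every instance for which the original estimate is valid, and the orthant and semidefinite examples of [5] for every $p$. It covers all norms and regular cones when the projection is taken in the given norm.

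We know of no later proof of the whole theorem, although the underlying iteration has been studied further. Beck and Teboulle [1] prove linear convergence under a Slater condition. Peña, Rodríguez and Soheili [11] give short convergence proofs for a variant with away steps. The angle between the residual and the oracle's answer is used by Pang [10] and by Dadush, Végh and Zambelli [2]. The latter paper is the closest later work, since it obtains exact interior solutions for the orthant, by a different algorithm. We return to it in Section 5.

Our tools are familiar. Proposition 1 consists of the easy directions of results in [7, 12], proved by rank-one perturbation in the Eckart–Young manner (see also [9]). The trial step $2/(k+2)$ is standard for conditional gradient methods [6, 8]. Algorithm CLS is due to [5], and Proposition 2 and the second half of Lemma 6 condense arguments given there.

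Section 2 sets out the assumptions and two preliminary facts. Section 3 analyzes the von Neumann iteration, and Section 4 proves the main result, Theorem 7. Section 5, which is not needed for that proof, discusses Assumption 2 and a simpler variant of the algorithm.

We close this section by recalling the condition number. Let $\|d\|=\max\{\|A\|,\|b\|\}$, where $\|A\|$ is the operator norm. The *distance to ill-posedness* $\rho(d)$ is the infimum of $\|d'-d\|$ over all $d'$ such that exactly one of $(\mathrm{FP}_d)$ and $(\mathrm{FP}_{d'})$ is feasible. The *condition number* is $\mathcal C(d)=\|d\|/\rho(d)$. The instance $(0,0)$ is feasible and is a limit of infeasible instances, so $\mathcal C(d)\ge1$. Throughout the paper we suppose $\rho(d)>0$, and we abbreviate $\rho=\rho(d)$ and $\mathcal C=\mathcal C(d)$.

## 2. Preliminaries, Assumptions, and Notation

We write $B(x,r)$ for a closed ball and $\|\cdot\|_*$ for the dual norm. A closed convex cone is *regular* if it has nonempty interior and contains no line. Our first assumption is the standing assumption of [5].

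**Assumption 1.** The norm of $Y$ is Euclidean and $C_X$ is regular. We are given the coefficient of linearity $\beta\in(0,1]$ and the width $\tau\in(0,1]$ of $C_X$, with vectors $\bar f$ and $f$ attaining them. That is, $\beta$ and $\tau$ are the largest numbers for which one can have

$$\|\bar f\|_*=1,\quad \bar f^tx\ge\beta\|x\|\ \text{ for } x\in C_X,\qquad \|f\|=1,\quad B(f,\tau)\subset C_X.$$

We homogenize the system in the space $Z=\mathbb R\times X$, with norm $\|(\theta,x)\|=|\theta|+\|x\|$. Put

$$M(\theta,x)=Ax-\theta b,\quad C=\mathbb R_+\times C_X,\quad \bar u=(1,\bar f),\quad u=\frac{(\tau,f)}{1+\tau},\quad \tau_C=\frac{\tau}{1+\tau}.$$

Then $\|M\|=\|d\|$, $\|u\|=1$, $B(u,\tau_C)\subset C$, and $\tau/2\le\tau_C\le\tau$. The compact convex set

$$K=\{p\in C:\bar u^tp=1\}$$

meets every ray of $C$. With $R=\|d\|/\beta$, we have

$$\|p\|\le1/\beta\quad\text{and}\quad\|Mp\|\le R\qquad\text{for }p\in K.\tag{1}$$

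As in [5], an oracle that minimizes linear functions over $K$ is available.

The algorithm also uses a map $P:Z\to\ker M$. In [5] this is the Euclidean projection.

**Assumption 2.** If $(\mathrm{FP}_d)$ is feasible, then

$$\|z-Pz\|\le\kappa\,\frac{\|Mz\|}{\rho}\quad\text{for all }z\in Z,\qquad\text{where }\kappa=\frac{4\,\mathcal C}{\beta\tau}.\tag{2}$$

The proof in [5] uses (2) with the smaller constant $\mathcal C$ in place of $\kappa$. Section 5 verifies (2) in the cases listed in the introduction.

**Proposition 1.**

*(a) If $(\mathrm{FP}_d)$ is feasible, then $\min_{p\in K}v^tMp\le-\rho\|v\|$ for all $v\in Y$.*

*(b) If $(\mathrm{FP}_d)$ is infeasible, then $\|Mz\|\ge\rho$ for all $z\in K$.*

**Proof.** For $q\in Y$, the operator $M+q\bar u^t$ homogenizes the instance $(A+q\bar f^t,\,b-q)$, which lies at distance $\|q\|$ from $d$.

(a) We may take $\|v\|=1$. If the claim fails, there is $r\in(0,\rho)$ such that $v^t(M+rv\bar u^t)p>0$ for all $p\in K$. Then $M+rv\bar u^t$ annihilates no point $(1,x)\in C$. This gives an infeasible instance at distance $r<\rho$ from $d$, a contradiction.

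(b) Let $z=(\theta,x)\in K$ with $\theta>0$, and take $q=-Mz$. Then $(M+q\bar u^t)z=0$, so $x/\theta$ solves the perturbed instance. Hence $\|Mz\|\ge\rho$. Such points $z$ are dense in $K$. ∎

The next proposition turns a nearly feasible point into a reliable solution. It does not use Assumption 2.

**Proposition 2.** *Let $\delta>0$, $\alpha=\tau_C\delta/2$, and $y\in\delta u+C$. Suppose that $Py=(\theta,x)$ satisfies $\|y-Py\|\le\alpha$. Then $\theta>0$ and $\hat x=x/\theta\in X_d$. For every $\Gamma\ge1+\|y\|/\alpha$,*

$$\|\hat x\|\le\Gamma-1,\qquad \operatorname{dist}(\hat x,\partial C_X)\ge\frac1\Gamma,\qquad \frac{\|\hat x\|}{\operatorname{dist}(\hat x,\partial C_X)}\le\Gamma.\tag{3}$$

**Proof.** We have $B(Py,\alpha)\subset B(y,2\alpha)\subset C$. Thus $\theta\ge\alpha$ and $B(\hat x,\alpha/\theta)\subset C_X$, while $MPy=0$ gives $A\hat x=b$. Since $\theta(1+\|\hat x\|)=\|Py\|\le\alpha\Gamma$,

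$$1+\|\hat x\|\le\Gamma\,\frac{\alpha}{\theta}\le\Gamma\min\{1,\operatorname{dist}(\hat x,\partial C_X)\}.$$

This contains all three inequalities. ∎

## 3. The Generalized Von Neumann Algorithm

The following is algorithm GVNA of [5] for the right-hand side $-\delta Mu$, the only kind that CLS uses. We have reversed the sign of both residuals, which changes neither the iterates nor the termination tests.

**Algorithm GVNA**

- *Data:* a shift $\delta\ge0$, an arbitrary point $z_0\in K$, and a termination test.
- *Iteration $k=0,1,\dots$:*
  - **Step 1.** Compute the residual $v_k=M(z_k+\delta u)$.
  - **Step 2.** Obtain a minimizer $p_k$ of $v_k^tMp$ over $p\in K$, and put $w_k=M(p_k+\delta u)$. Apply the termination test.
  - **Step 3.** Let $z_{k+1}$ minimize $\|M(z+\delta u)\|$ over the segment $[z_k,p_k]$.

All we need from Step 3 is that

$$\|v_{k+1}\|\le\|(1-\lambda)v_k+\lambda w_k\|\qquad\text{for every }\lambda\in[0,1].\tag{4}$$

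**Lemma 3.** *If $\delta=0$ and $v_j^tw_j\le\frac12\|v_j\|^2$ for all $j<k$, then $\|v_k\|^2\le4R^2/(k+1)$.*

**Proof.** The case $k=0$ follows from (1). For $j<k$, inequality (4) with $\lambda=2/(j+2)$ gives

$$(j+2)^2\|v_{j+1}\|^2\le\|jv_j+2w_j\|^2\le j(j+2)\|v_j\|^2+4R^2.$$

Multiplying by $(j+1)/(j+2)$, we obtain

$$(j+1)(j+2)\|v_{j+1}\|^2\le j(j+1)\|v_j\|^2+4R^2.$$

Summing over $j<k$ yields $k(k+1)\|v_k\|^2\le4kR^2$. ∎

**Lemma 4.** *If $(\mathrm{FP}_d)$ is feasible and $0<\delta\le1/(2\mathcal C)$, then at every iteration*

$$v_k^tw_k\le0\qquad\text{and}\qquad\|v_{k+1}\|\le e^{-\beta^2\delta^2/2}\,\|v_k\|.$$

**Proof.** Write $v=v_k$, $w=w_k$ and $a=Mp_k$. We may suppose $v\ne0$. By Proposition 1(a) and (1), we have $v^ta\le-\rho\|v\|$ and $\rho\le\|a\|\le R$. As $\delta\|d\|\le\rho/2$, we can define $\varphi\in(0,\pi/6]$ by

$$\sin\varphi=\frac{\delta\|d\|}{\|a\|}\ge\beta\delta.$$

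Then

$$\cos\angle(v,a)\le-\frac{\rho}{\|a\|}\le-2\sin\varphi\le-\sin2\varphi,$$

so $\angle(v,a)\ge\pi/2+2\varphi$. Also $\|w-a\|=\delta\|Mu\|\le\|a\|\sin\varphi$, so $w\neq0$ and $\angle(a,w)\le\varphi$. By the triangle inequality for angles,

$$\angle(v,w)\ge\pi/2+\varphi.$$

In particular, $\mu=-v^tw/\|w\|^2$ is positive. Taking $\lambda=\mu/(1+\mu)$ in (4) gives

$$\|v_{k+1}\|\le\|v+\mu w\|=\|v\|\sin\angle(v,w)\le\|v\|\cos\varphi\le e^{-\beta^2\delta^2/2}\|v\|.\qquad∎$$

## 4. Algorithm CLS for a General Conic Linear System

Algorithm CLS combines algorithm FCLS, which seeks a point of $X_d$, with algorithm ICLS, which seeks a point of $A_d$. We state both with the parameters of [5], writing out their subroutines HCE and HCI in place. Assumptions 1 and 2 are in force in this section.

### 4.1. Algorithm FCLS

For $\delta\in(0,1]$ define

$$Q(\delta)=\frac1{2\tau_C\delta^2}\Big(1+\frac1{\beta\delta}\Big),\qquad I(\delta)=\Big\lceil\frac9{2\beta^2\delta^2}\ln Q(\delta)\Big\rceil.$$

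**Algorithm FCLS**

- *Data:* $d=(A,b)$.
- *Stage $j=1,2,\dots$:*
  - **Step 1.** Run GVNA with $\delta=2^{1-j}$ for $I(\delta)$ iterations, breaking off earlier if $v_k^tw_k>0$. Put $y=z+\delta u$, where $z$ is the last iterate.
  - **Step 2.** Compute $Py=(\theta,x)$. If $\|y-Py\|\le\tau_C\delta/2$, stop and return $\hat x=x/\theta$.

It will not matter whether the last iteration of a stage carries out Step 3 of GVNA.

**Lemma 5.** *If $(\mathrm{FP}_d)$ is feasible, FCLS stops within*

$$\frac{288\,\mathcal C^2}{\beta^2}\ln\frac{80\,\mathcal C}{\beta\tau}+\lceil\log_2\mathcal C\rceil+2$$

*iterations of GVNA. Its output lies in $X_d$ and satisfies (3) with $\Gamma=21\,\mathcal C/(\beta\tau)$.*

**Proof.** Suppose FCLS reaches stage $J=\lceil\log_2\mathcal C\rceil+2$. At that stage $1/(4\mathcal C)<\delta\le1/(2\mathcal C)$, and so

$$Q=Q(\delta)\ge\frac1{2\tau_C\beta\delta^3}\ge\kappa\ge4.$$

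By Lemma 4 the run is not broken off, and it divides the norm of the residual by at least $Q^2$, because

$$(I(\delta)-1)\,\beta^2\delta^2/2\ge\tfrac94\ln Q-\tfrac18\ge2\ln Q.$$

The initial residual has norm at most $\|d\|(1/\beta+\delta)=2\|d\|\tau_C\delta^3Q$. Hence (2) gives

$$\|y-Py\|\le\frac{\kappa}{Q}\cdot2\,\mathcal C\tau_C\delta^3\le\tau_C\delta^2\le\tau_C\delta/2.$$

So FCLS stops at stage $J$ or earlier, and $\delta>1/(4\mathcal C)$ in every stage it performs.

In these stages $Q(\delta)\le80\,\mathcal C^3/(\beta\tau)\le(80\,\mathcal C/(\beta\tau))^3$. The numbers $\delta^{-2}$ form a geometric progression with sum at most $\frac43\cdot16\,\mathcal C^2$. Therefore

$$\sum I(\delta)\le J+\frac9{2\beta^2}\cdot\frac{64\,\mathcal C^2}3\cdot3\ln\frac{80\,\mathcal C}{\beta\tau},$$

which is the stated bound. Finally, Proposition 2 applies to the last point $y$, with

$$1+\frac{\|y\|}\alpha\le1+\frac{2(1/\beta+\delta)}{\tau_C\delta}\le1+\frac{16\,\mathcal C}{\beta\tau}+\frac4\tau\le\frac{21\,\mathcal C}{\beta\tau}.\qquad∎$$

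### 4.2. Algorithm ICLS

**Algorithm ICLS**

- *Data:* $d=(A,b)$.
  - **Step 1.** Run GVNA with $\delta=0$ until $v_k^tw_k>\frac12\|v_k\|^2$.
  - **Step 2.** Return $s=v_k/\|v_k\|$.

**Lemma 6.** *If $(\mathrm{FP}_d)$ is infeasible, ICLS stops within $\lfloor4\,\mathcal C^2/\beta^2\rfloor$ iterations of GVNA. Its output is a unit vector $s$ with $B(s,\beta/(2\mathcal C))\subset A_d$.*

**Proof.** By Proposition 1(b) and Lemma 3, iteration $k$ is reached only if $\rho^2\le\|v_k\|^2\le4R^2/(k+1)$. Since $R/\rho=\mathcal C/\beta$, this bounds the number $k+1$ of iterations as claimed.

Now let $k$ be the last iteration, and let $\|q\|\le\beta/(2\mathcal C)=\rho/(2R)$. For every $p\in K$, the choice of $p_k$ and the termination test give

$$(s+q)^tMp\ge s^tw_k-\frac\rho2>\frac{\|v_k\|-\rho}2\ge0.$$

Taking $p=(1,0)$ shows that $b^t(s+q)<0$. Taking all $p\in K$ of the form $(0,x)$ shows that $A^t(s+q)\in C_X^*$. ∎

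### 4.3. Algorithm CLS

**Algorithm CLS**

- *Data:* $d=(A,b)$.
  - **Step 1.** Run FCLS and ICLS together, giving each one iteration of GVNA in turn.
  - **Step 2.** Return the output of the first to stop.

**Theorem 7.** *Suppose that $\rho(d)>0$ and that Assumptions 1 and 2 hold.*

*If $(\mathrm{FP}_d)$ is feasible, CLS stops within*

$$\frac{576\,\mathcal C(d)^2}{\beta^2}\ln\frac{80\,\mathcal C(d)}{\beta\tau}+2\lceil\log_2\mathcal C(d)\rceil+4$$

*iterations of GVNA and returns $\hat x\in X_d$ with*

$$\|\hat x\|\le\frac{21\,\mathcal C(d)}{\beta\tau}-1,\qquad\operatorname{dist}(\hat x,\partial C_X)\ge\frac{\beta\tau}{21\,\mathcal C(d)},\qquad\frac{\|\hat x\|}{\operatorname{dist}(\hat x,\partial C_X)}\le\frac{21\,\mathcal C(d)}{\beta\tau}.$$

*If $(\mathrm{FP}_d)$ is infeasible, CLS stops within $2\lfloor4\,\mathcal C(d)^2/\beta^2\rfloor$ iterations of GVNA and returns $s\in A_d$ with*

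$$\frac{\|s\|}{\operatorname{dist}(s,\partial A_d)}\le\frac{2\,\mathcal C(d)}\beta.$$

**Proof.** By Proposition 1(a), ICLS never stops on a feasible instance. By Proposition 2, FCLS never stops on an infeasible one. The theorem follows by doubling the iteration counts in Lemmas 5 and 6. ∎

Since $576=\frac83\cdot216$, the first count implies that of [5, Theorem 25]. That theorem has $22$ where we have $21$, and $2\lfloor16\,\mathcal C(d)^2/\beta^2\rfloor$ for the second count.

## 5. Discussion

**Cases in which Assumption 2 holds.** The assumption concerns only linear algebra, and another rank-one perturbation verifies it.

**Proposition 8.** *Suppose $(\mathrm{FP}_d)$ is feasible.*

*(a) If $Pz$ is a point of $\ker M$ nearest to $z$ in the norm of $Z$, then $\|z-Pz\|\le\|Mz\|/\rho$.*

*(b) If $P$ is the Euclidean projection, and $c\|z\|_2\le\|z\|\le c\nu\|z\|_2$ on $Z$ for some $c>0$, then $\|z-Pz\|\le\nu\|Mz\|/\rho$.*

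**Proof.** Let $s\in Y$ be a unit vector. The instance $(A-ss^tA,\,b+\varepsilon s)$ is infeasible whenever $s^tb+\varepsilon\ne0$. Letting $\varepsilon\to0$ gives $\|A^ts\|_*\ge\rho$. By comparison of support functions, $A(B(0,1))\supset B(0,\rho)$.

Thus $Mz=Ax$ for some $x$ with $\|x\|\le\|Mz\|/\rho$. The point $z-(0,x)$ lies in $\ker M$, which proves (a). For (b),

$$\|z-Pz\|\le c\nu\|z-Pz\|_2\le c\nu\|(0,x)\|_2\le\nu\|x\|.\qquad∎$$

Assumption 2 therefore always holds in case (a), although such a projection can be costly to compute. In case (b) it holds for all data when $\nu\le4/(\beta\tau)$. This includes the following settings, for any $1\le p\le\infty$. The values of $\beta\tau$ are taken from [5, Section 2].

| Cone $C_X$ | Norm on $X$ | Admissible $\nu$ | $\beta\tau$ |
|---|---|---|---|
| any regular cone | Euclidean | $\sqrt2$ | at most $1$ |
| $\mathbb R^n_+$ | $\ell_p$ | $\sqrt{2n}$ | $1/n$ |
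| $k\times k$ positive semidefinite matrices (trace inner product) | $\ell_p$ norm of the eigenvalues | $\sqrt{2k}$ | $1/k$ |

**The need for Assumption 2.** With the Euclidean projection and an unrestricted norm, the number of iterations of CLS cannot be bounded in terms of $\mathcal C(d)$, $\beta$ and $\tau$.

**Example 9.** Let $X=\mathbb R^3$ with the $\ell_1$ norm, $C_X=\mathbb R^3_+$ and $b=0$. Let the columns $a_1,a_2,a_3$ of $A$ be unit vectors in $\mathbb R^2$ at mutual angles $2\pi/3$. They positively span the plane, and so do all nearby triples. Hence the instance is feasible and $\rho>0$. With $e=(1,1,1)^t$ we have $f=e/3$ and $Ae=0$, so $Mu=0$. Let the oracle return vertices of $K$, and start every stage at $z_0=(\frac34,\frac14,0,0)$, so that $v_0=a_1/4$.

We claim that no residual has the form $-\sigma a_j$ with $\sigma\ge0$. This is true of $v_0$. If it is true of $v_k$, then $w_k$ is a column $a_i$ with $v_k^ta_i<0$, and the segment $[v_k,a_i]$ misses the origin. Its point $v_{k+1}$ of least norm is therefore nonzero and satisfies $v_{k+1}^ta_i=\|v_{k+1}\|^2$. If $v_{k+1}=-\sigma a_j$ with $\sigma>0$, this forces $\sigma=-a_j^ta_i=1/2$, contrary to $\|v_{k+1}\|\le\|v_0\|=1/4$. The claim follows.

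In particular, all the residuals are nonzero. There are countably many of them, so we can choose $q\in\mathbb R^2$ orthogonal to none.

Now put $T=\mathrm{Id}+Neq^tA$ for a large number $N$. This map is invertible and $AT=A$. Keep the data $d$, but replace the norm by $\|Tx\|_1$ and the cone by $T^{-1}\mathbb R^3_+$. Transport the starting point and the oracle by $T^{-1}$. The new instance is isometric to the old one, so $\mathcal C(d)$, $\beta$, $\tau$ and all the residuals are unchanged.

Since $AA^t=\frac32\mathrm{Id}$, the Euclidean correction at the end of a stage with residual $v$ is $y-Py=(0,\frac23A^tv)$. Its new norm is

$$\big\|\tfrac23A^tv+N(q^tv)e\big\|_1,$$

which tends to infinity with $N$. For large $N$, any prescribed number of stages therefore fail their test, while ICLS never stops.

**A variant without stages.** If the algorithm may be changed, the search over $\delta$ can be removed as well. Start at $y=u$. As long as $\|y-Py\|>\tau_C/2$, put $v=My$, obtain a minimizer $p$ of $v^tMp$ over $K$, and replace $y$ by

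$$y+\mu p,\qquad\text{where }\mu=-v^tMp/\|Mp\|^2.$$

At the end, return $\hat x=x/\theta$, where $Py=(\theta,x)$.

This step is due to Dunagan and Vempala [4]. Dadush, Végh and Zambelli [2, Section 2] start it at the center of the orthant, combine it with a projection, and prove finite convergence. To obtain reliability for a general regular cone, we add a bound on the sum of the steps.

**Proposition 10.** *Suppose that $(\mathrm{FP}_d)$ is feasible, $\rho(d)>0$, and Assumptions 1 and 2 hold. The variant stops within*

$$\Big\lceil\frac{4\,\mathcal C^2}{\beta^2}\ln\frac{4\,\mathcal C}{\beta\tau}\Big\rceil$$

*oracle calls. Its output lies in $X_d$ and satisfies (3) with $\Gamma=13\,\mathcal C/(\beta\tau)$.*

**Proof.** Before termination, $v\ne0$ by (2), and $\mu\ge\rho\|v\|/R^2>0$ by Proposition 1(a). The next residual $v_+$ satisfies

$$\|v_+\|^2=\|v\|^2+\mu v^tMp\le\|v\|^2-\mu\rho\|v\|,$$

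and hence

$$\|v_+\|\le\|v\|-\frac{\mu\rho}2\le\Big(1-\frac{\beta^2}{2\,\mathcal C^2}\Big)\|v\|.\tag{5}$$

Initially $\|v\|\le\|d\|$. After the stated number of steps, (5) gives $\|v\|\le\|d\|/\kappa^2$. Then (2) gives $\|y-Py\|\le\mathcal C/\kappa=\beta\tau/4\le\tau_C/2$, and the variant stops.

The first inequality in (5) telescopes to $\sum\mu\le2\,\mathcal C$. Thus $y\in u+C$ and $\|y\|\le1+2\,\mathcal C/\beta$ throughout. Proposition 2 with $\delta=1$ now applies, since $1+(4/\tau)(1+2\,\mathcal C/\beta)\le13\,\mathcal C/(\beta\tau)$. ∎

This variant evaluates $P$ at every iteration, whereas FCLS does so once per stage.
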